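\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pv}{\Psi^{\mathrm{vec}}}

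\title{Learning Sparse Distributions using Iterative Tempered Thresholding:\\
Exact Thresholds and an Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $n$ variables is $k$-sparse if it is concentrated on a coordinate subspace of dimension $k$. We determine how well a convex functional can be minimized over such distributions in polynomial time, when it has condition number $\kappa$ relative to the entropy. If the best $k$-sparse loss is $v$, then loss $(1+\rho)v$ can be reached with $ak$ coordinates whenever
\[
a>\left(\frac{e^{(1+\rho)v/\kappa}-1}{e^{\rho v/\kappa}-1}\right)^{\kappa},
\]
and every factor below this threshold is hard under the Small Set Expansion Hypothesis. The threshold is at least $(1+1/\rho)^\kappa$. Thus the sparsity blow-up is exponential in the condition number, whereas a linear blow-up suffices in Euclidean sparse optimization. For sparse probability vectors we find the exact threshold assuming only $\mathrm{P}\ne\mathrm{NP}$, and it is again exponential. One first-order algorithm attains both thresholds. It can be run from samples, on discrete or continuous domains. It also handles submodular structured sparsity, where its guarantee is unconditionally optimal in the value oracle model.
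\end{abstract}

\section{Introduction}

A probabilistic model that involves few variables is cheaper to store and easier to interpret than one that involves many. Koyejo et al.~\cite{koyejo} obtain such models by restricting a distribution to a coordinate subspace, and Khanna et al.~\cite{khanna} extend the idea to structured supports. Zhang, Khanna, Kyrillidis and Koyejo~\cite{zhang} posed the general problem: minimize a convex functional over all $k$-sparse distributions. They proved that the $\ell_2$ projection onto this set is hard. They also proved that iterative hard thresholding (IHT~\cite{blumensath}), given an approximate projection, converges up to an additive error when the Euclidean condition number is below $2$. They asked when the projection can be provably approximated, and for extensions to continuous measures and structured sparsity.

For vectors in Euclidean space, the standard way to handle a large condition number $\kappa$ is to allow more coordinates. The best $k$-sparse loss can be matched with $O(\kappa^2k)$ coordinates by IHT~\cite{jain}, and with $O(\kappa k)$ by a regularized variant~\cite{axiotis}. For restricted condition numbers, Lin, Mirrokni and Woodruff~\cite{lin} rule out $O(\kappa^{1-\gamma}k)$ under a form of the Small Set Expansion Hypothesis (SSEH).

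Euclidean conditioning, however, fits distributions poorly. The KL divergence, which is the objective in~\cite{koyejo} and one of the test objectives in~\cite{zhang}, has no finite Euclidean smoothness constant. On a space of measures it is natural to measure curvature relative to the entropy~\cite{bauschke,lu,aubin}. The KL divergence then has condition number $1$, and KL-regularized moment matching has a condition number that does not depend on the size of the domain. We know of no earlier bound, upper or lower, on how the required sparsity grows with this condition number. We determine the dependence exactly.

The closest earlier results concern $\kappa=1$, where the task is to choose few vertices that contain most of the weight of a hypergraph. Gollapudi et al.~\cite{gollapudi} give a bicriteria approximation for that task by rounding a linear program, and similar rounding appears in~\cite{hayrapetyan}. Our algorithm reduces to such a rounding at $\kappa=1$, and we claim no novelty for that case of the upper bound. For $\kappa>1$ it can be read as an entropic counterpart of the perspective relaxation~\cite{frangioni,pilanci}. On the hardness side, Manurangsi~\cite{manurangsi}, building on~\cite{bansal,rst}, derived from SSEH a hypergraph gap for sets containing half of the vertices. We need every density, and soundness against almost all of the vertices. We give a short direct proof of this version.

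The contributions are as follows.
\begin{itemize}
\item We propose iterative tempered thresholding, a variant of mirror descent with a global guarantee at every condition number. It needs only samples from a reference distribution and variational derivatives, so the domain may be exponentially large or continuous (Theorems~\ref{thm:round} and~\ref{thm:main}).
\item We show that under SSEH its trade-off between loss and sparsity is optimal, for every condition number, every blow-up factor and every value of the optimum (Theorem~\ref{thm:sse}).
\item For sparse probability vectors, we find the optimal trade-off assuming only $\mathrm P\neq\mathrm{NP}$ (Theorem~\ref{thm:np}). In particular, for $\kappa>2$ it is NP-hard to come within a factor $2$ of the best $k$-sparse loss with a blow-up below $2^\kappa/(e\kappa)$. This holds although the projection step is just a sort.
\item We extend the algorithm to monotone submodular support costs, and prove a matching query lower bound that needs no complexity assumption (Theorem~\ref{thm:sub}).
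\end{itemize}

\section{Problem statement}

\textbf{Preliminaries.}
Logarithms are natural and $[n]=\{1,\dots,n\}$. The domain $\cX\subseteq\mathbb R^n$ is any measurable set, and $\supp(\bm x)$ is the set of nonzero coordinates of $\bm x$. For a distribution $r$ and a finite measure $\nu$, let $\KL(r\|\nu)=\E_r\log\frac{dr}{d\nu}$. We write $\kl(d\|\lambda)$ for the divergence between Bernoulli distributions with means $d$ and $\lambda$. We often use the Gibbs principle
\begin{equation}\label{eq:gibbs}
\min_{r:\,r(\cA)=1}\KL(r\|\nu)=-\log\nu(\cA),
\end{equation}
where the minimum is attained by the normalized restriction $\nu(\cdot\mid\cA)$ if $\nu(\cA)>0$. Applied to $\nu=y\,p$ for a function $y\ge0$, it gives
\begin{equation}\label{eq:dv}
\E_r\log y\le \KL(r\|p)+\log\E_p\,y .
\end{equation}

Fix a reference distribution $q$ on $\cX$, and let $\cP$ be the set of distributions $p$ with $\KL(p\|q)<\infty$. We call $p$ \emph{regular} if $\log\frac{dp}{dq}$ is bounded. For $\cS\subseteq[n]$, let $\cX_\cS=\{\bm x\in\cX:\supp(\bm x)\subseteq\cS\}$ and $\cP_\cS=\{p\in\cP:p(\cX_\cS)=1\}$.

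\begin{definition}[\textbf{Distribution Sparsity}~\cite{koyejo,zhang}]
The set of $k$-sparse distributions is $\cD_k=\bigcup_{|\cS|\le k}\cP_\cS$.
\end{definition}

\textbf{Vector sparsity.}
If $\cX$ consists of the $n$ standard basis vectors, then $\cD_k$ is the set of probability vectors with at most $k$ nonzero entries. This special case includes sparse histograms and prototype selection.

\textbf{Problem setting.}
Given an integer $1\le k<n$ and a functional $G:\cP\to[0,\infty)$, we study
\begin{equation}\label{eq:problem}
\OPT_k=\inf_{p\in\cD_k}F[p],\qquad F[p]=\KL(p\|q)+G[p].
\end{equation}

\begin{assumption}[\textbf{Relative Condition Number} $\kappa\ge1$]\label{as}
For every regular $p$ there is a bounded function $\ell_p:\cX\to\mathbb R$ such that
\[
\E_r\,\ell_p\;\le\; G[r]\;\le\;\E_r\,\ell_p+(\kappa-1)\KL(r\|p)\qquad\text{for all }r\in\cP .
\]
\end{assumption}

The function $\ell_p$ is the variational derivative $\frac{\delta G}{\delta p}$, shifted so that $\E_p\ell_p=G[p]$. On a finite domain, every functional that is $\alpha$-strongly convex and $\beta$-smooth relative to the entropy can be written as in~\eqref{eq:problem}, with $\kappa=\beta/\alpha$ and $G[q]=0$ (Appendix~\ref{app:rel}). In that normalization $q$ is the unconstrained minimizer, and $\OPT_k$ is the excess loss caused by sparsity, in units of $\alpha$.

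An algorithm knows $\kappa$ and $G[q]$, and can draw samples from $q$. It also has a first-order oracle. Given an accuracy $\zeta>0$ and a regular $p$, described by an unnormalized density with respect to $q$, the oracle lets it evaluate a function $\ell$ with $\ell_p\le\ell\le\ell_p+\zeta$. We count samples, evaluations and arithmetic operations. An instance is \emph{explicit} if $q$ is given as a finite list of atoms with positive weights. Vector sparsity instances are taken to be explicit.

The answer to the problem is given by the following two curves.

\begin{definition}[\textbf{Threshold Curves}]\label{def:curves}
Fix $\kappa\ge1$ and a blow-up factor $a>1$. For $z\in[0,1]$ let
\[
\psi(z)=\max\left\{0,\ \frac{z-a^{-1/\kappa}}{1-a^{-1/\kappa}}\right\},
\]
and let $\chi$ be the greatest convex function on $[0,1]$ with $\chi(z)\le\min\{1,az^\kappa\}$. For $v\ge0$ define
\[
\Psi(v)=-\kappa\log\psi(e^{-v/\kappa}),\qquad \Pv(v)=-\kappa\log\chi(e^{-v/\kappa}).
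\]
\end{definition}

Both curves are nondecreasing, and $\Psi(v)$ is finite exactly when $v<\log a$. Appendix~\ref{app:vec} gives $\chi$ explicitly.

\section{Algorithms}

In the entropic geometry, the gradient step of IHT becomes a mirror step. At an iterate $p_t$, with oracle output $\ell_t$, the mirror step of size $1/\kappa$ produces the measure $\nu_t$ defined by
\begin{equation}\label{eq:mirror}
\frac{d\nu_t}{dq}=e^{-\ell_t/\kappa}\left(\frac{dp_t}{dq}\right)^{1-1/\kappa}.
\end{equation}
We leave $\nu_t$ unnormalized, because its total mass is used in the analysis.

\subsection{Projection onto $\cD_k$}

By~\eqref{eq:gibbs}, the KL projection of $\nu_t$ onto $\cD_k$ chooses a set $\cS$ of size $k$ that maximizes $\nu_t(\cX_\cS)$. It then multiplies $\nu_t$ by the indicator of $\cX_\cS$ and normalizes. Using this projection in every iteration has two drawbacks. First, choosing $\cS$ is a densest subhypergraph problem. Second, a mirror step is multiplicative, so mass that has been set to zero never returns. The second drawback remains under vector sparsity, where the projection simply keeps the $k$ largest entries.

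\subsection{On the tractability of learning sparse distributions}

We first bound what any efficient algorithm can achieve. In the next two theorems the instances are explicit, satisfy Assumption~\ref{as} with $G[q]=0$, and come with a full description of $G$ from which the oracle can be computed in polynomial time. SSEH~\cite{rs} is stated in Appendix~\ref{app:sse}.

\begin{theorem}\label{thm:sse}
Assume SSEH. Fix $\kappa\ge1$, $a>1$, $v>0$ and a real number $v'<\Psi(v)$. For instances with $\cX\subseteq\{0,1\}^n$, it is NP-hard to distinguish $\OPT_k\le v$ from $\OPT_{\lceil ak\rceil}>v'$.
\end{theorem}

\emph{Sketch of proof:} We construct a hypergraph with the following gap. Either a fraction $\theta\approx1/a$ of the vertices contains about a $\theta$ fraction of the hyperedges, or even sets with almost all the vertices contain almost none. The functional has curvature $\kappa$ in the total mass placed on hyperedges, and curvature $1$ in how that mass is divided. Appendix~\ref{app:sse} has the full proof.

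The next theorem shows that the exponential dependence on $\kappa$ does not come from the hardness of the projection, and does not need SSEH.

\begin{theorem}\label{thm:np}
Fix $\kappa>1$, $a>1$, $v>0$ and $v'<\Pv(v)$. For vector sparsity instances, it is NP-hard to distinguish $\OPT_k\le v$ from $\OPT_{\lceil ak\rceil}>v'$.
\end{theorem}

\emph{Sketch of proof:} We take $G[p]$ to be $\kappa-1$ times the best expected log-likelihood ratio against $q$ that a mixture of hyperedges achieves on data from $p$. A color class of a balanced coloring looks almost like $q$ to all such mixtures, so it pays for its divergence once. If there is no large independent set, every support can be nearly tiled by hyperedges, so it pays $\kappa$ times. The two cases are NP-hard to distinguish~\cite{gl}. Appendix~\ref{app:np} has the full proof.

\subsection{A tempered approximation}

We replace the indicator of $\cX_\cS$ by a fractional mask, raised to the power $1/\kappa$. Given $\epsilon\in(0,1)$, set
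\begin{equation}\label{eq:params}
T=\left\lceil\frac\kappa\epsilon\right\rceil,\qquad \tau=\frac{\epsilon k}{2n},\qquad \zeta=\left(\frac{\epsilon\tau}{10\kappa}\right)^2,\qquad
\cU=\Big\{\bm u\in[\tau,1]^n:\ \sum_iu_i\le(1+\tfrac\epsilon2)k\Big\}.
\end{equation}
For $\bm u\in\cU$, define the mask and the mass that it retains by
\[
w_{\bm u}(\bm x)=\min_{i\in\supp(\bm x)}u_i,\qquad Z_t(\bm u)=\int w_{\bm u}^{1/\kappa}\,d\nu_t ,
\]
with $w_{\bm u}(\bm 0)=1$. Both are concave in $\bm u$, so choosing the best mask is a convex program. Algorithm~\ref{alg} alternates mirror steps with masking, and applies a hard threshold only once, at the end.

\begin{algorithm}[h]
\caption{Iterative Tempered Thresholding}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $q$, $G$, $\kappa$, $k$, $a$, $\epsilon$. Set $p_1=q$.
\FOR{$t=1,\dots,T$}
\STATE Query the oracle at $p_t$ with accuracy $\zeta$, and form $\nu_t$ by~\eqref{eq:mirror}.
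\STATE Find $\bm u_t\in\cU$ with $Z_t(\bm u_t)\ge e^{-\zeta}\max_{\cU}Z_t$.
\STATE $p_{t+1}=w_{\bm u_t}^{1/\kappa}\,\nu_t\,/\,Z_t(\bm u_t)$.
\ENDFOR
\STATE $\cS=\{i:(\bm u_T)_i>(1+\epsilon/2)/a\}$. Under vector sparsity, let $\cS$ index the $\min\{n,\lceil ak\rceil\}$ largest entries of $\nu_T$ instead.
\RETURN $\widehat p=\nu_T(\cdot\mid\cX_\cS)$, described by $\cS$ and an unnormalized density.
\end{algorithmic}
\end{algorithm}

If $\nu_T(\cX_\cS)=0$, the algorithm reports failure and we set $F[\widehat p]=\infty$.

\subsection{When Thresholding is Good}

We measure progress by
\[
J_t=-\kappa\log Z_t(\bm u_t).
\]
This number controls the loss after hard thresholding. The reason is that restricting $\nu_t$ to any set $\cA$ gives loss at most $-\kappa\log\nu_t(\cA)$. Since losses are nonnegative, $\nu_t$ has total mass at most $1$. A large value of $Z_t$ therefore forces much of that mass to lie where the mask is large.

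\begin{theorem}\label{thm:round}
Under Assumption~\ref{as}, Algorithm~\ref{alg} satisfies $|\cS|\le ak$ and $F[\widehat p]\le\Psi(J_T+\epsilon/2)$. Under vector sparsity, it satisfies $|\cS|\le\lceil ak\rceil$ and $F[\widehat p]\le\Pv(J_T+\epsilon/2)$.
\end{theorem}

\subsection{Convergence Analysis}

It remains to show that $J_T$ comes down to the optimum of the nonconvex problem, and that the iterations can be carried out efficiently.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, $J_T\le(1+\epsilon)\OPT_k+\epsilon/2$. Consequently
\[
F[\widehat p]\le\Psi\big((1+\epsilon)\OPT_k+\epsilon\big),
\]
and under vector sparsity the same holds with $\Pv$ in place of $\Psi$. On explicit instances, the algorithm is deterministic and its cost is polynomial in the number of atoms, $n$, $\kappa$ and $1/\epsilon$. On an arbitrary domain, it can be implemented from samples with success probability $0.99$ at cost $(n\kappa/\epsilon)^{O(\kappa)}e^{O(G[q])}$.
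\end{theorem}

Theorems~\ref{thm:sse} and~\ref{thm:np} match this guarantee at every point of both curves. Solving for the blow-up gives the formula in the abstract.

\begin{corollary}\label{cor}
Fix $\kappa\ge1$, $a>1$ and $v,\rho>0$. Consider the task of finding $p\in\cD_{ak}$ with $F[p]\le(1+\rho)v$, given that $G[q]=0$ and $\OPT_k\le v$. Let
\[
a^\star=\left(\frac{e^{(1+\rho)v/\kappa}-1}{e^{\rho v/\kappa}-1}\right)^{\kappa}.
\]
\begin{enumerate}
\item[(i)] The task takes polynomial time if $a>a^\star$. Under SSEH it is NP-hard if $a<a^\star$.
\item[(ii)] $\max\{e^v,(1+1/\rho)^\kappa\}\le a^\star\le e^v(1+1/\rho)^\kappa$.
\item[(iii)] If $\kappa>1+\rho$ and $a<\frac{\rho}{e\kappa}(1+1/\rho)^\kappa$, the task is NP-hard without further hypotheses, even under vector sparsity.
\end{enumerate}
\end{corollary}

Structured sparsity is commonly modeled by replacing $|\cS|$ with a monotone submodular cost $c(\cS)$ with $c(\emptyset)=0$~\cite{bach}. Examples are the number of overlapping groups that $\cS$ meets, and the number of ancestors of $\cS$ in a hierarchy. The same curve governs this setting. Here $c$ is given by a value oracle, $0<k<c([n])$, and $\OPT_k$ is defined by the constraint $c(\cS)\le k$.

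\begin{theorem}\label{thm:sub}
A variant of Algorithm~\ref{alg} returns $\widehat p\in\cP_\cS$ with $c(\cS)\le ak$ and $F[\widehat p]\le\Psi((1+\epsilon)\OPT_k+\epsilon)$. Its cost is as in Theorem~\ref{thm:main}, with $n$ replaced by $n\,c([n])/k$. Conversely, fix $\kappa\ge1$, $a>1$, $v>0$ and a real $v'<\Psi(v)$. Suppose that a randomized algorithm, whenever $\OPT_k\le v$, finds with probability $2/3$ a set with $c(\cS)\le ak$ and $\inf_{\cP_\cS}F\le v'$. Then it makes $e^{\Omega(n)}$ queries to $c$, even on explicit instances with $n+1$ atoms.
\end{theorem}

\section{Examples}

\textbf{KL projection.}
Let $G=0$, so that $\kappa=1$. Then $\OPT_k=-\log M$, where $M$ is the largest probability that $q$ assigns to a coordinate subspace of dimension $k$. The distribution $q$ may be any model that can be sampled, such as a spike-and-slab posterior. With $ak$ coordinates, the algorithm captures probability arbitrarily close to $(aM-1)/(a-1)$. Under SSEH nothing better is possible, and for $M\le1/a$ no constant bound on the divergence can be guaranteed. Thus constant bounds on the divergence achieved by greedy selection must rely on additional structure in $q$.

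\textbf{Distribution and dataset compression.}
Let $\Phi$ map $\cX$ into the unit ball of a Hilbert space, and let $G[p]=\frac L2\|\E_p\Phi-\E_q\Phi\|^2$. This includes the moment matching and maximum mean discrepancy losses used in~\cite{zhang}, here with a KL regularizer. By Pinsker's inequality, $G[r]$ exceeds its tangent at $p$ by
\[
\tfrac L2\|\E_r\Phi-\E_p\Phi\|^2\le\tfrac L2\|r-p\|_1^2\le L\,\KL(r\|p).
\]
So Theorem~\ref{thm:main} applies with $\kappa=1+L$ and $G[q]=0$, with no condition on the spectrum of the kernel. Our lower bounds concern the whole class in Assumption~\ref{as}, and we do not claim them for this subfamily.

\section{Conclusion and Future Work}

For functionals that are well conditioned relative to the entropy, we found the exact polynomial-time trade-off between loss and sparsity in three models. The lower bound assumes SSEH for distribution sparsity, assumes $\mathrm P\ne\mathrm{NP}$ for vector sparsity, and is unconditional for submodular costs. In all three, the blow-up is exponential in the condition number. Several questions remain. Can SSEH be removed from Theorem~\ref{thm:sse}? Is the exponent $O(\kappa)$ in the sample complexity necessary? Do quadratic losses, such as the maximum mean discrepancy, allow a smaller blow-up? We have also not evaluated the algorithm empirically.

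\appendix

\section{The Curve for Vector Sparsity}\label{app:vec}

If $\kappa=1$, then $\chi(z)=z$. Let $\kappa>1$, and define $b\in(1,\kappa)$ and $z_0\in(0,1)$ by
\begin{equation}\label{eq:b}
a=\Big(\frac b\kappa\Big)^{\kappa}\Big(\frac{\kappa-1}{b-1}\Big)^{\kappa-1},\qquad z_0=\frac{\kappa(b-1)}{(\kappa-1)b}.
\end{equation}
The expression for $a$ decreases strictly from $\infty$ to $1$ as $b$ goes from $1$ to $\kappa$, so $b$ is well defined. Substitution gives $a\kappa z_0^{\kappa-1}=b$ and $az_0^\kappa=\frac{b-1}{\kappa-1}=1-b(1-z_0)$. Hence the line through $(1,1)$ with slope $b$ is tangent to $az^\kappa$ at $z_0$, and
\begin{equation}\label{eq:chi}
\chi(z)=\begin{cases}az^\kappa,&0\le z\le z_0,\\ 1-b(1-z),&z_0\le z\le1.\end{cases}
\end{equation}
On $[z_0,1]$, Bernoulli's inequality gives $\chi(z)\le z^b$. The same bound holds on $[0,z_0]$, because $az^{\kappa-b}$ is increasing. Therefore
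\begin{equation}\label{eq:ratio}
\Pv(v)\ge bv\qquad\text{for all }v\ge0 .
\end{equation}

\section{Connection between Assumption~\ref{as} and Relative Smoothness}\label{app:rel}

Let $\cX$ be finite. Let $F_0$ be continuous on the simplex and differentiable in its relative interior. Suppose that its Bregman divergence satisfies $\alpha\KL(r\|p)\le D(r,p)\le\beta\KL(r\|p)$ for all $r$ and all interior $p$, with $\alpha>0$.

Then $F_0$ is the sum of a finite convex function and $\alpha$ times the negative entropy. Moving a distance $s$ from a boundary point toward the uniform distribution increases the first term by at most $O(s)$, and decreases the second by $\Omega(s\log\frac1s)$. So the minimizer $q$ is interior, and $F_0[r]-F_0[q]=D(r,q)$.

Put $F=(F_0-F_0[q])/\alpha$ and $G=F-\KL(\cdot\|q)$. Then $G\ge0$ and $G[q]=0$. The Bregman divergence of $G$ is $D/\alpha-\KL$, which lies between $0$ and $(\beta/\alpha-1)\KL$. This is Assumption~\ref{as}.

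\section{Proof of Theorem~\ref{thm:sse}}\label{app:sse}

\subsection{A family of well-conditioned functionals}

All three lower bounds use the following functionals. Let $\cX$ be finite, let $q>0$, and let $\cK$ be the convex hull of a list of distributions, with $q\in\cK$. Define
\[
G_\cK[p]=(\kappa-1)\max_{r\in\cK}\E_p\log\frac rq .
\]

\begin{lemma}\label{lem:GK}
$G_\cK$ is nonnegative, vanishes at $q$, and satisfies Assumption~\ref{as}. Its oracle can be computed in time polynomial in the input size, $\log\frac1\zeta$ and $\log\frac1{\min p}$.
\end{lemma}

\begin{proof}
Taking $r=q$ shows $G_\cK\ge0$, and $\E_q\log\frac rq\le0$ shows $G_\cK[q]=0$. For $p>0$, let $r_p>0$ be the maximizer and put $\ell_p=(\kappa-1)\log(r_p/q)$. Then $G_\cK[p']\ge\E_{p'}\ell_p$ for every $p'$. First-order optimality gives $\E_p[r/r_p]\le1$ for all $r\in\cK$, as for log-optimal portfolios~\cite{cover}. By~\eqref{eq:dv}, $\E_{p'}\log(r/r_p)\le\KL(p'\|p)$. Maximizing over $r$ gives the upper bound in Assumption~\ref{as}.

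If $r\in\cK$ is optimal up to $\xi$, then $y=r/r_p$ satisfies $\E_p[y-1-\log y]\le\xi$. The integrand is nonnegative, so it is at most $\xi/\min p$ at every point. The ellipsoid method~\cite{gls} therefore approximates $\ell_p$ uniformly in the stated time. Shifting the result by $\zeta/2$ makes the error one-sided.
\end{proof}

We record~\eqref{eq:gibbs} for a two-point space. For $\lambda\in(0,1)$ and $y\ge0$,
\begin{equation}\label{eq:two}
\min_{d\in[0,1]}\Big\{\kappa\,\kl(d\|\lambda)+d\log\frac1y\Big\}=-\kappa\log\big(1-\lambda+\lambda y^{1/\kappa}\big).
\end{equation}

\begin{lemma}\label{lem:block}
Let $\pi$ be a distribution on finitely many nonzero points, let $q=(1-\lambda)\delta_{\bm 0}+\lambda\pi$, and let $G=G_\cK$ with $\cK=\mathrm{conv}\{\delta_{\bm 0},\pi\}$. Then for every $\cS$,
\[
\min_{\cP_\cS}F=-\kappa\log\big(1-\lambda+\lambda\,\pi(\cX_\cS)^{1/\kappa}\big).
\]
\end{lemma}

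\begin{proof}
Write $p=(1-d)\delta_{\bm 0}+dp'$ with $p'(\bm 0)=0$. Then $G[p]=(\kappa-1)\kl(d\|\lambda)$, and the chain rule gives $F[p]=\kappa\,\kl(d\|\lambda)+d\,\KL(p'\|\pi)$. Minimize over $p'$ by~\eqref{eq:gibbs} and over $d$ by~\eqref{eq:two}.
\end{proof}

\subsection{A hypergraph gap}

For a regular weighted graph on $\cV$, let $\mu$ be the uniform distribution on $\cV$. Let $\ed(\cA)$ be the probability that both endpoints of a random edge lie in $\cA$. SSEH~\cite{rs} states that for every $\eta>0$ there is $\delta\in(0,\frac12]$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} some $\cA$ with $\mu(\cA)=\delta$ has $\ed(\cA)\ge(1-\eta)\delta$.
\item \emph{No:} every $\cA$ with $\mu(\cA)=\delta$ has $\ed(\cA)\le\eta\delta$.
\end{itemize}
We may assume that $\delta|\cV|$ is an integer and is at least $2$. A random set of measure $\delta$ then has $\E\,\ed\ge\delta^2/2$. So we may also assume $\delta\le2\eta$, since otherwise there are no No instances. In the No case, for every $M\ge1$,
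\begin{equation}\label{eq:small}
\mu(\cA)\le M\delta\quad\Longrightarrow\quad\ed(\cA)\le2M^2\eta\delta .
\end{equation}
Indeed, a set of measure below $\delta$ can be enlarged. In a larger set, a random subset of measure $\delta$ retains each edge with probability at least $1/(2M^2)$.

The next lemma is the version of the gap in~\cite[Lemma 4]{manurangsi} that we need. Symmetrized tuples come from~\cite{rs,rst}, and free coordinates come from~\cite{bansal}. Our soundness proof replaces the invariance principle by an entropy argument that steers one coordinate at a time. It is similar in spirit to the controlled process in~\cite{eww}.

\begin{lemma}\label{lem:gap}
Assume SSEH and fix $0<\gamma<\theta<1$. Given an explicit distribution $\pi$ on nonempty subsets $e\subseteq[n]$, with $n\ge1/\gamma$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some $\cS$ with $|\cS|\le\theta n$ has $\pi(e\subseteq\cS)\ge\theta-\gamma$.
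\item No: every $\cS$ with $|\cS|\le(1-\gamma)n$ has $\pi(e\subseteq\cS)\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $\omega=\log\frac1{1-\theta}$, and choose $\sigma\in(0,1)$ with $1-e^{-(1-\sigma)\omega}>\theta-\gamma$. Put
\[
\Lambda=\frac2\gamma\,e^{2/\sigma}\log\frac1\gamma,\qquad M=\max\Big\{1,\frac{14\Lambda}{\sigma\omega}\Big\}.
\]
These constants do not depend on $\eta$ or $\delta$. Let $R=\lfloor\omega/\log\frac1{1-\delta}\rfloor$ and $L=\lfloor(1-\sigma)R\rfloor$. We have $R\delta\le\omega$. As $\eta\to0$ we have $\delta\to0$, $R\delta\to\omega$ and $L\delta\to(1-\sigma)\omega$. Fix $\eta$ so small that
\[
R\delta\ge\omega/2,\qquad 2M^2\eta\,\omega\le\gamma/2,\qquad 1-e^{-(1-\eta)\delta L}\ge\theta-\gamma,\qquad 2^R\ge1/\gamma .
\]

\emph{Construction.} Identify $[n]$ with $\cV^R$. To draw $e\sim\pi$, draw independent edges $(y_1,y_1'),\dots,(y_L,y_L')$. Let $e$ consist of all permutations of the tuples in
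\[
\{y_1,y_1'\}\times\dots\times\{y_L,y_L'\}\times\cV^{R-L}.
\]
Since $R$ is a constant, $\pi$ can be listed in polynomial time.

\emph{Completeness.} Let $\cA$ be the set from the Yes case, and let $\cS$ be the set of tuples with some coordinate in $\cA$. Its density is $1-(1-\delta)^R\le\theta$. It contains $e$ whenever one of the $L$ edges lies inside $\cA$. This has probability at least $1-e^{-(1-\eta)\delta L}\ge\theta-\gamma$.

\emph{Soundness.} Let $|\cS|\le(1-\gamma)n$, and let $\cB$ be the set of tuples that have a permutation outside $\cS$. This set is symmetric and has density at least $\gamma$. For a prefix $x_1,\dots,x_j$, let $f(x_1,\dots,x_j)$ be the fraction of its completions that lie in $\cB$, and let $H_j=-\log f(x_1,\dots,x_j)\ge0$. Thus $H_0\le\log\frac1\gamma$.

We reveal the edges one at a time and choose $x_j\in\{y_j,y_j'\}$. If we reach a prefix of length $L$ with $f>0$, then $e\not\subseteq\cS$. It suffices to do so with probability at least $1-\gamma$.

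Suppose that $j<L$ coordinates have been chosen and $H_j\le\Lambda$. Put
\[
g(y)=\frac{f(x_1,\dots,x_j,y)}{f(x_1,\dots,x_j)},\qquad \varphi(s)=s\log s-s+1\ge0 .
\]
Then $\E_\mu g=1$. The uniform distribution on the completions in $\cB$ has divergence $H_j$ from $\mu^{R-j}$. By symmetry, each of its $R-j$ marginals is $g\mu$. Divergence from a product measure is at least the sum of the marginal divergences, so
\begin{equation}\label{eq:han}
\E_\mu\varphi(g)=\KL(g\mu\|\mu)\le\frac{H_j}{R-j}\le\frac{H_j}{\sigma R}.
\end{equation}
Let $\cL=\{y:g(y)<\frac12\}$. On $\cL$ we have $\varphi(g)\ge\varphi(\frac12)>\frac17$. Hence $\mu(\cL)\le7\Lambda/(\sigma R)\le M\delta$.

Now reveal the next edge $(y,y')$. If $y\notin\cL$, choose $x_{j+1}=y$. If $y\in\cL$ and $y'\notin\cL$, choose $x_{j+1}=y'$. If both lie in $\cL$, \emph{abort} and set $H_{j+1}=H_j$. After an abort, or once $H$ exceeds $\Lambda$, the process stops and $H$ stays constant. By~\eqref{eq:small}, the total probability of an abort is at most $2M^2\eta\delta R\le\gamma/2$.

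In all three cases $H_{j+1}-H_j\le-\log\max\{g(y),\frac12\}$. We use the inequality
\[
-\log\max\{s,\tfrac12\}\le1-s+2\varphi(s)\qquad(s\ge0).
\]
For $s\ge\frac12$, the right side minus the left side has a double zero at $s=1$ and second derivative $2/s-1/s^2\ge0$. For $s\le\frac12$, the left side is constant and the right side is decreasing. This proves the inequality.

The endpoint $y$ has law $\mu$ and is independent of the past. So~\eqref{eq:han} gives
\[
\E[H_{j+1}\mid\text{past}]\le\Big(1+\frac2{\sigma R}\Big)H_j ,
\]
which also holds trivially after stopping. Therefore $\E H_L\le e^{2/\sigma}\log\frac1\gamma$, and Markov's inequality gives $\mathbb P\{H_L>\Lambda\}\le\gamma/2$. With probability at least $1-\gamma$ the process never stops, and then $f(x_1,\dots,x_L)\ge e^{-\Lambda}>0$.
\end{proof}

\subsection{The reduction}

Let $z=e^{-v/\kappa}<1$ and $z'=e^{-v'/\kappa}>\psi(z)$. Choose a rational $\lambda\in(0,1)$ with $\psi(z)<1-\lambda<z'$. The first inequality implies $z<1-\lambda+\lambda a^{-1/\kappa}$. Taking $\theta$ slightly below $1/a$ and then $\gamma$ small, we find rationals $0<\gamma<\theta$ with
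\begin{equation}\label{eq:choice}
a(\theta+2\gamma)\le1,\qquad 1-\lambda+\lambda(\theta-\gamma)^{1/\kappa}\ge z,\qquad 1-\lambda+\lambda\gamma^{1/\kappa}<z'.
\end{equation}
Take $\pi$ from Lemma~\ref{lem:gap}, and identify each hyperedge with its indicator vector. Form the instance of Lemma~\ref{lem:block}, with $k=\lfloor\theta n\rfloor$.

In the Yes case, Lemma~\ref{lem:block} and~\eqref{eq:choice} give $\OPT_k\le v$. In the No case, $\lceil ak\rceil\le(1-2\gamma)n+1\le(1-\gamma)n$. So every allowed $\cS$ has $\pi(\cX_\cS)\le\gamma$, and $\OPT_{\lceil ak\rceil}>v'$. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

We use the main theorem of Guruswami and Lee~\cite{gl}. For all integers $Q,C\ge2$ and every $\xi>0$, given a $QC$-uniform hypergraph on a set $\cV$ of $N$ vertices, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} there is a coloring with $C$ colors in which every hyperedge has at least $Q-1$ vertices of each color.
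\item \emph{No:} every set of at least $\xi N$ vertices contains a hyperedge.
\end{itemize}
Taking disjoint copies preserves both cases, so we may assume that $N$ exceeds any given constant.

\emph{Parameters.} Let $z=e^{-v/\kappa}$ and $z'=e^{-v'/\kappa}>\chi(z)$. Put $z_1=\min\{z,z_0\}$ and $\lambda_1=\frac{1-z}{1-z_1}\in(0,1]$. By~\eqref{eq:chi},
\[
z=1-\lambda_1+\lambda_1z_1,\qquad \chi(z)=1-\lambda_1+\lambda_1az_1^\kappa .
\]
Choose rationals $\lambda,\theta\in(0,1)$, with $\lambda$ slightly below $\lambda_1$ and $\theta$ slightly above $z_1^\kappa$. Then $1-\lambda+\lambda\theta^{1/\kappa}>z$ and $1-\lambda+\lambda a\theta<z'$. For a small enough $\gamma\in(0,\frac12)$, with $y=\theta(1+\gamma/\theta)^{1-\kappa}$, we thus have
\begin{equation}\label{eq:choice2}
1-\lambda+\lambda y^{1/\kappa}>z,\qquad (1-\gamma)^{1-\kappa}\big(1-\lambda+\lambda(a\theta+\gamma)\big)^\kappa+\gamma<(z')^\kappa .
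\end{equation}
Write $\theta=j/C$ with integers $1\le j<C$, and take $Q=\lceil1/\gamma\rceil$ and $\xi=\gamma^\kappa$.

\emph{Construction.} The atoms are indexed by $\{0\}\cup\cV$, so $n=N+1$. Let
\[
q=(1-\lambda)\delta_0+\lambda\,\Unif(\cV),\qquad
\cK=\mathrm{conv}\big(\{\delta_0,\Unif(\cV)\}\cup\{\Unif(e):e\text{ a hyperedge}\}\big).
\]
Set $G=G_\cK$, which is admissible by Lemma~\ref{lem:GK}, and set $k=\lceil\theta N\rceil+1$. For large $N$ we have $\lceil\theta N\rceil\le(\theta+\gamma)N$ and $\lceil ak\rceil\le(a\theta+\gamma)N$.

\emph{Completeness.} The $j$ largest color classes together contain a set $\cR$ of $\lceil\theta N\rceil$ vertices. The number of vertices that a hyperedge has in $\cR$ is at most
\[
QC-(C-j)(Q-1)=jQ+C-j\le(\theta+\gamma)QC .
\]
So every $r\in\cK$ has the form $(1-s)\delta_0+sr'$, where $r'$ is a distribution on $\cV$ with $r'(\cR)\le\theta+\gamma$. Let $p=(1-d)\delta_0+d\,\Unif(\cR)\in\cD_k$. By Jensen's inequality,
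\[
\E_p\log\frac rq\le(1-d)\log\frac{1-s}{1-\lambda}+d\log\frac s\lambda+d\log\frac{Nr'(\cR)}{|\cR|}\le\kl(d\|\lambda)+d\log\Big(1+\frac\gamma\theta\Big).
\]
Also $\KL(p\|q)\le\kl(d\|\lambda)+d\log\frac1\theta$. Hence $F[p]\le\kappa\,\kl(d\|\lambda)+d\log\frac1y$. Minimizing over $d$ by~\eqref{eq:two}, and using~\eqref{eq:choice2}, gives $\OPT_k\le v$.

\emph{Soundness.} Let $p$ be supported on $\{0\}\cup\cB$, with $\cB\subseteq\cV$ and $|\cB|\le(a\theta+\gamma)N$. Let $\cB_1$ be the union of a maximal family of disjoint hyperedges inside $\cB$. The remainder $\cB_0=\cB\setminus\cB_1$ contains no hyperedge, so $q(\cB_0)\le\gamma^\kappa$.

Put $\cA=\{0\}\cup\cB_1$. The distribution $q(\cdot\mid\cA)$ is a mixture of $\delta_0$ and the uniform distributions on the chosen hyperedges. Therefore $r=(1-\gamma)q(\cdot\mid\cA)+\gamma q$ lies in $\cK$. It satisfies $q/r\le q(\cA)/(1-\gamma)$ on $\cA$, and $q/r=1/\gamma$ on $\cB_0$. By~\eqref{eq:gibbs},
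\begin{align*}
F[p]&\ge\KL(p\|q)+(\kappa-1)\E_p\log\frac rq=\KL\big(p\,\big\|\,(q/r)^{\kappa-1}q\big)\\
&\ge-\log\big((1-\gamma)^{1-\kappa}q(\cA)^\kappa+\gamma\big).
\end{align*}
Since $q(\cA)\le1-\lambda+\lambda(a\theta+\gamma)$, the second part of~\eqref{eq:choice2} gives $\OPT_{\lceil ak\rceil}>v'$. \qed

\section{Proof of Theorem~\ref{thm:round}}

By induction, every $p_t$ is regular and every $\nu_t$ has a bounded log-density with respect to $q$. So the divergences of any $r\in\cP$ from these measures are finite.

\begin{lemma}\label{lem:sur}
For every $t$ and every $r\in\cP$,
\begin{equation}\label{eq:sand}
\kappa\KL(r\|\nu_t)-(\kappa-1)\KL(r\|p_t)-\zeta\;\le\;F[r]\;\le\;\kappa\KL(r\|\nu_t).
\end{equation}
For every set $\cA$ with $q(\cA)>0$,
\begin{equation}\label{eq:mass}
F[\nu_t(\cdot\mid\cA)]\le-\kappa\log\nu_t(\cA)\qquad\text{and}\qquad\nu_t(\cA)\le q(\cA)^{1/\kappa}.
\end{equation}
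In particular, $\nu_t(\cX)\le1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:mirror}, $\kappa\KL(r\|\nu_t)=\KL(r\|q)+\E_r\ell_t+(\kappa-1)\KL(r\|p_t)$. Now~\eqref{eq:sand} follows from Assumption~\ref{as} and $\ell_{p_t}\le\ell_t\le\ell_{p_t}+\zeta$. For $r=\nu_t(\cdot\mid\cA)$, we use~\eqref{eq:gibbs} and $G\ge0$ to get
\[
-\log q(\cA)\le\KL(r\|q)\le F[r]\le\kappa\KL(r\|\nu_t)=-\kappa\log\nu_t(\cA).\qedhere
\]
\end{proof}

Write $\nu=\nu_T$, $\bar{\bm u}=\bm u_T/(1+\epsilon/2)$ and $\bar w=w_{\bm u_T}/(1+\epsilon/2)$. Then $\sum_i\bar u_i\le k$, $0\le\bar w\le1$, and
\[
z:=\int\bar w^{1/\kappa}d\nu\;\ge\;e^{-(J_T+\epsilon/2)/\kappa}.
\]

The set $\cS=\{i:\bar u_i>1/a\}$ has at most $ak$ elements. A point outside $\cX_\cS$ has a nonzero coordinate outside $\cS$, so $\bar w\le1/a$ there. Since $\nu(\cX)\le1$,
\[
z\le\nu(\cX_\cS)+a^{-1/\kappa}\big(1-\nu(\cX_\cS)\big).
\]
Thus $\nu(\cX_\cS)\ge\psi(z)$, and~\eqref{eq:mass} gives $F[\widehat p]\le\Psi(J_T+\epsilon/2)$.

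Under vector sparsity, the numbers $\min\{1,a\bar u_i\}$ lie in $[0,1]$ and sum to at most $ak$. The mass of the $\lceil ak\rceil$ largest entries of $\nu$ therefore satisfies
\[
\nu(\cX_\cS)\ge\sum_i\nu(i)\min\{1,a\bar u_i\}\ge\sum_i\nu(i)\,\chi\big(\bar u_i^{1/\kappa}\big)\ge\chi(z).
\]
The last step is Jensen's inequality, with the missing mass $1-\nu(\cX)$ placed at $0$, where $\chi(0)=0$. Again~\eqref{eq:mass} gives the claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $w_t=w_{\bm u_t}$. Since $T\le2\kappa/\epsilon$, the parameters in~\eqref{eq:params} satisfy $T(\kappa+1)\zeta\le0.04\,\epsilon$.

\textbf{Step 1: $J_t$ almost decreases.}
Apply~\eqref{eq:sand} to $r=p_{t+1}$, using the lower bound at iteration $t+1$ and the upper bound at iteration $t$:
\[
\kappa\KL(p_{t+1}\|\nu_{t+1})-\zeta\le F[p_{t+1}]\le\kappa\KL(p_{t+1}\|\nu_t)=J_t+\E_{p_{t+1}}\log w_t .
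\]
By~\eqref{eq:gibbs} for the measure $w_t^{1/\kappa}\nu_{t+1}$,
\begin{equation}\label{eq:mono}
-\kappa\log Z_{t+1}(\bm u_t)\le\kappa\KL(p_{t+1}\|\nu_{t+1})-\E_{p_{t+1}}\log w_t\le J_t+\zeta .
\end{equation}
Line 4 of the algorithm then gives $J_{t+1}\le J_t+(\kappa+1)\zeta$.

\textbf{Step 2: comparison with a sparse distribution.}
We may assume that $\cD_k$ is nonempty. Fix $p^\star\in\cP_{\cS^\star}$ with $|\cS^\star|\le k$, and let $D_t=\KL(p^\star\|p_t)$. Let $\bm u^\star$ equal $1$ on $\cS^\star$ and $\tau$ elsewhere. Then $\bm u^\star\in\cU$, and $w_{\bm u^\star}=1$ on $\cX_{\cS^\star}$.

Put $y=w_{\bm u^\star}/w_t\in[0,1/\tau]$ and $s=\tau\sqrt{\kappa\zeta}\le\frac12$. By concavity, the mask of $(1-s)\bm u_t+s\bm u^\star\in\cU$ is at least $w_t\,(1+s(y-1))$. Since $\bm u_t$ is nearly optimal,
\[
\E_{p_{t+1}}\big(1+s(y-1)\big)^{1/\kappa}\le e^\zeta\le1+2\zeta .
\]
For $x\ge-\frac12$ we have $(1+x)^{1/\kappa}\ge1+\frac1\kappa\log(1+x)\ge1+\frac1\kappa(x-x^2)$. Hence
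\[
\E_{p_{t+1}}y-1\le\frac{2\kappa\zeta}s+\frac s{\tau^2}=\frac{3\sqrt{\kappa\zeta}}\tau\le0.3\,\epsilon .
\]
Under $p^\star$ we have $y=1/w_t$ almost surely. So~\eqref{eq:dv} gives
\begin{equation}\label{eq:key}
-\E_{p^\star}\log w_t\le D_{t+1}+0.3\,\epsilon .
\end{equation}

\textbf{Step 3: telescoping.}
By line 5, $\kappa\KL(p^\star\|\nu_t)=\kappa D_{t+1}+\E_{p^\star}\log w_t+J_t$. Substituting this in the lower bound of~\eqref{eq:sand}, and using~\eqref{eq:key}, we obtain
\[
J_t\le F[p^\star]+(\kappa-1)(D_t-D_{t+1})+\zeta+0.3\,\epsilon .
\]
Average over $t=1,\dots,T$. We have $D_{T+1}\ge0$ and $D_1=\KL(p^\star\|q)\le F[p^\star]$. Together with Step 1, this gives
\[
J_T\le\Big(1+\frac{\kappa-1}T\Big)F[p^\star]+T(\kappa+1)\zeta+0.3\,\epsilon\le(1+\epsilon)F[p^\star]+\frac\epsilon2 .
\]
Taking the infimum over $p^\star$ proves the bound on $J_T$. Theorem~\ref{thm:round} then bounds $F[\widehat p]$.

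\textbf{Step 4: explicit instances.}
Here all integrals are finite sums. For each $\bm x$, the function $\bm u\mapsto w_{\bm u}(\bm x)^{1/\kappa}$ on $[\tau,1]^n$ is concave, takes values in $[\tau,1]$, and is $(1/\tau)$-Lipschitz in the maximum norm. The same is true of $Z_t/\nu_t(\cX)$. So the ellipsoid method carries out line 4 at polynomial cost.

\textbf{Step 5: implementation from samples.}
Let $M_t=\max_\cU Z_t$. Since $\E_q\ell_1\le G[q]+\zeta$, Jensen's inequality gives $M_1^\kappa\ge\tau\,\nu_1(\cX)^\kappa\ge\tau e^{-G[q]-\zeta}$. If line 4 succeeds at iteration $t$, then~\eqref{eq:mono} gives $M_{t+1}^\kappa\ge e^{-(\kappa+1)\zeta}M_t^\kappa$. So, as long as all earlier iterations have succeeded,
\[
M_t\ge m:=\big(\tau e^{-G[q]-1}\big)^{1/\kappa}.
\]
Set $\xi=\zeta m/100$ and $B=2(2/\xi)^\kappa$.

We maintain a function $f_t$ that equals $\frac{dp_t}{dq}$ up to a constant factor in $[\frac12,2]$, starting from $f_1=1$. Then $h_t=e^{-\ell_t/\kappa}f_t^{1-1/\kappa}$ equals $c_t\frac{d\nu_t}{dq}$ for some $c_t\in[\frac12,2]$. Draw fresh samples $\bm x_1,\dots,\bm x_N$ from $q$, and put
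\[
\widehat Z(\bm u)=\frac1N\sum_{j=1}^N\min\{h_t(\bm x_j),B\}\,w_{\bm u}(\bm x_j)^{1/\kappa}.
\]
Markov's inequality gives $q(h_t>B)\le2/B$. By~\eqref{eq:mass}, the bias caused by the truncation is therefore at most
\[
c_t\,\nu_t(h_t>B)\le2(2/B)^{1/\kappa}=\xi .
\]
Both $\widehat Z$ and its expectation are $(B/\tau)$-Lipschitz. Apply Hoeffding's inequality on a net of $\cU$ of radius $\xi\tau/B$, with
\[
N=O\Big(\frac{B^2}{\xi^2}\Big(n\log\frac B{\xi\tau}+\log T\Big)\Big).
\]
With probability at least $1-0.01/T$, this gives $|\widehat Z-c_tZ_t|\le4\xi$ on all of $\cU$.

Let $\bm u_t$ maximize the concave function $\widehat Z$ up to an additive error $\xi$. Then
\[
Z_t(\bm u_t)\ge M_t-18\xi\ge(1-0.18\,\zeta)M_t\ge e^{-\zeta}M_t ,
\]
as line 4 requires. The function $f_{t+1}=h_tw_t^{1/\kappa}/\widehat Z(\bm u_t)$ equals $\frac{dp_{t+1}}{dq}$ times $c_tZ_t(\bm u_t)/\widehat Z(\bm u_t)$, and this factor lies in $[\frac12,2]$. This maintains the invariant.

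Evaluating $h_t$ at a point takes one evaluation of each of $\ell_1,\dots,\ell_t$. Both $B$ and $1/\xi$ are at most $(n\kappa/\epsilon)^{O(\kappa)}e^{G[q]}$, which gives the stated cost. A union bound over the $T$ iterations gives success probability $0.99$. \qed

\section{Proof of Corollary~\ref{cor}}

Let $z=e^{-v/\kappa}$, so that $(a^\star)^{1/\kappa}=(1-z^{1+\rho})/(z-z^{1+\rho})$.

(i) By Definition~\ref{def:curves}, $\psi(z)-z^{1+\rho}$ has the same sign as $a-a^\star$. If $a>a^\star$, then $\Psi(v)<(1+\rho)v$. Since $\Psi$ is continuous where it is finite, Theorem~\ref{thm:main} with a small constant $\epsilon$ solves the task. If $a<a^\star$, then $\Psi(v)>(1+\rho)v$, and Theorem~\ref{thm:sse} applies with $v'=(1+\rho)v$.

(ii) The function $e^x-1$ is convex and vanishes at $0$, which gives $a^\star\ge(1+1/\rho)^\kappa$. Also $a^\star=e^v\big(\frac{1-z^{1+\rho}}{1-z^\rho}\big)^\kappa$. The fraction lies in $[1,1+1/\rho]$, because $1-e^{-x}$ is increasing and concave and vanishes at $0$.

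(iii) At $b=1+\rho$, the expression for $a$ in~\eqref{eq:b} equals
\[
\frac\rho\kappa\Big(1-\frac1\kappa\Big)^{\kappa-1}\Big(1+\frac1\rho\Big)^\kappa\ge\frac\rho{e\kappa}\Big(1+\frac1\rho\Big)^\kappa .
\]
A smaller $a$ therefore corresponds to some $b>1+\rho$. By~\eqref{eq:ratio}, $\Pv(v)>(1+\rho)v$, and Theorem~\ref{thm:np} applies. \qed

\section{Proof of Theorem~\ref{thm:sub}}

\textbf{Upper bound.}
Let $\hat c(\bm u)=\int_0^1c(\{i:u_i>s\})\,ds$ be the Lov\'asz extension of $c$. It is convex, and its values and subgradients can be computed with $n$ queries~\cite{gls,bach}. In~\eqref{eq:params}, use
\[
\tau=\frac{\epsilon k}{2c([n])},\qquad\cU=\{\bm u\in[\tau,1]^n:\hat c(\bm u)\le(1+\epsilon/2)k\}.
\]
The set $\cU$ is convex and has an efficient separation oracle. Beyond this, the proofs of Theorems~\ref{thm:round} and~\ref{thm:main} use two facts about it. The first is that $\bm u^\star\in\cU$. This holds because $\hat c(\bm u^\star)=\tau c([n])+(1-\tau)c(\cS^\star)\le(1+\epsilon/2)k$. The second is that the final support is within budget. By monotonicity, $s\,c(\{i:u_i>s\})\le\hat c(\bm u)$ for every $s>0$. Taking $s=(1+\epsilon/2)/a$ gives $c(\cS)\le ak$.

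\textbf{Lower bound.}
We use the hidden-set costs of Svitkina and Fleischer~\cite{svitkina}. Take $\lambda,\theta,\gamma$ as in~\eqref{eq:choice}, and take the instance of Lemma~\ref{lem:block} with $\pi$ uniform on the $n$ standard basis vectors. Let $m=\lfloor\gamma n\rfloor$ and $k=(\theta+\gamma)m$, so that $ak<m$. Let $\cR$ contain each coordinate independently with probability $\theta$. Define
\[
c_0(\cS)=\min\{m,|\cS|\},\qquad c_\cR(\cS)=\min\big\{m,\ |\cS\setminus\cR|+\min\{|\cS\cap\cR|,k\}\big\}.
\]
Both are monotone and submodular, and $c_\cR(\cR)\le k$. With probability $1-e^{-\Omega(n)}$ we have $|\cR|\ge(\theta-\gamma)n$. In that case Lemma~\ref{lem:block} gives $\OPT_k\le v$ for the cost $c_\cR$.

Fix a set $\cS$, and fix a subset $\cS'\subseteq\cS$ of size $\min\{m,|\cS|\}$. If $|\cS'\cap\cR|\le k$, then
\[
c_0(\cS)\ge c_\cR(\cS)\ge c_\cR(\cS')=|\cS'|=c_0(\cS).
\]
By Hoeffding's inequality, the two costs therefore differ on $\cS$ with probability at most $e^{-2\gamma^2m}$.

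Now fix the random bits of an algorithm that makes at most $e^{\gamma^2m}$ queries, and run it on $c_0$. Count its output $\cS$ as one more query. With probability $1-e^{-\Omega(n)}$ over $\cR$, all answers agree with $c_\cR$, so the algorithm returns the same set on $c_\cR$. If $|\cS|\ge m$, then $c_\cR(\cS)=m>ak$. If $|\cS|<m$, then $\pi(\cX_\cS)\le\gamma$, and Lemma~\ref{lem:block} gives $\min_{\cP_\cS}F>v'$. In both cases the algorithm fails. By averaging, there is an $\cR$ with $\OPT_k\le v$ on which it succeeds with probability only $e^{-\Omega(n)}$. \qed

\end{document}
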